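# The Error Bound of Distributed SGD with Error-Feedback: A Lower Bound for Every Fixed-Rate Protocol

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phuong and Phong repaired the analysis of dist-EF-SGD with an error bound for arbitrary learning rates. In it, a gradient of age $k$ has a geometric weight times an extra factor $k$, which comes from compression on the server. We show that, at the optimal geometric rate, no protocol can remove this factor. Let $M\ge3$ workers and the server each send $R$ bits per coordinate per round, and put $1-\delta=2^{-2R}$. In every dimension, the weight is at least a constant times $(\delta k/M)(1-\delta)^k$ for infinitely many $k$, whereas the cut-set bound gives only $(1-\delta)^k$. Conversely, for bounded stochastic gradients, any finite horizon and sufficiently large dimension, dist-EF-SGD with a spherical code attains the weights $(2+\delta k/M)(1-\delta)^k$ in a root-mean-square form of the bound. In the same sense, the optimal factor is $k^{\ell-1}$ on a branching aggregation tree with $\ell$ levels and more than $\ell$ workers.

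**Index Terms:** Distributed learning, SGD, error-feedback, lower bounds, successive refinement.

## I. Introduction

### A. Background

In distributed SGD with two-side compression, the workers compress what they upload and the server compresses what it broadcasts. With error-feedback, each party stores what its compressor dropped and sends it later [1], [3]. Algorithm 1 is the version of Zheng et al. [1].

> **Algorithm 1: dist-EF-SGD [1].** Set $e_{0,i}=\tilde e_0=0$ and $\eta_{-1}=0$. In round $t=0,1,\dots,T-1$:
>
> 1. Worker $i$ computes $g_{t,i}=\nabla\mathcal L(x_t,\xi_{t,i})$ and $p_{t,i}=g_{t,i}+\frac{\eta_{t-1}}{\eta_t}e_{t,i}$. It uploads $\Delta_{t,i}=\mathcal C(p_{t,i})$ and stores $e_{t+1,i}=p_{t,i}-\Delta_{t,i}$.
> 2. The server computes $\tilde p_t=\frac1M\sum_i\Delta_{t,i}+\frac{\eta_{t-1}}{\eta_t}\tilde e_t$. It broadcasts $\tilde\Delta_t=\mathcal C(\tilde p_t)$ and stores $\tilde e_{t+1}=\tilde p_t-\tilde\Delta_t$.
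> 3. Every worker sets $x_{t+1}=x_t-\eta_t\tilde\Delta_t$.

Its analysis rests on the distance between $x_t$ and the uncompressed sum
$$\tilde x_t=x_0-\sum_{r<t}\frac{\eta_r}{M}\sum_{i=1}^Mg_{r,i}.$$
Zheng et al. claimed that this distance is $O(\eta_{t-1})$. Phuong and Phong [2] refuted the claim for quickly decreasing learning rates and gave a bound involving all earlier learning rates.

### B. Our contributions

We study how far the corrected bound can be improved when both the compressor and the algorithm may be changed. Using $x_t-\tilde x_t=\eta_{t-1}(\tilde e_t+\frac1M\sum_ie_{t,i})$ and collecting terms, the bound reads as follows.

**Theorem A (Theorem 2 of [2]).** *Suppose that $\mathbf E\|\mathcal C(x)-x\|^2\le(1-\delta)\|x\|^2$ and $\mathbf E\|g_{t,i}\|^2\le G^2$. Then Algorithm 1 satisfies*
$$\mathbf E\|x_t-\tilde x_t\|^2\le G^2\sum_{k=1}^tK_k\,\eta_{t-k}^2\tag{1}$$
*with $K_k=(c_1+c_2k)(1-\delta/2)^{k-1}$, where $c_1=2(1-\delta)(2-\delta)/\delta$ and $c_2=4(1-\delta)(2-\delta)^3/\delta^2$.*

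**Question on Theorem A.** We call $\{K_k\}$ the *kernel* of the bound. Suppose that each message has $R>0$ bits per coordinate. Except when quoting [2], we write
$$\rho=2^{-2R},\qquad\delta=1-\rho .$$
No compressor at this rate has a larger parameter $\delta$ [4]. Counting the bits on a link, which is the cut-set argument, shows that a kernel cannot decay faster than $\rho^k$.

At any base larger than $\rho$, a polynomial factor can be absorbed into the exponential. The question is whether the factor $k$ survives at the base $\rho$. In [2] it comes from nesting two recursions, so one might expect a better code or algorithm to remove it.

We prove the lower bound even for the weaker guarantee
$$\big(\mathbf E\|x_t-\tilde x_t\|^2\big)^{1/2}\le G\sum_{k=1}^t\sqrt{K_k}\;\eta_{t-k},\tag{2}$$
which follows from (1). Call a kernel *attainable* if, for every horizon $T$, all positive learning rates and all sufficiently large dimensions $d$, some rate-$R$ protocol satisfies (2) for all $t\le T$ whenever the stochastic gradients have norm at most $G$. Protocols are defined in Section II-A. They may use arbitrary encoders, memory and shared randomness.

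**Theorem 1 (Optimal kernel).** *Consider one server and $M\ge3$ workers, and let $C_0=2160e^3$.*

*(a) The kernel $K_k=(2+\delta k/M)\rho^k$ is attainable, by Algorithm 1 with a suitable compressor.*

*(b) Every attainable kernel satisfies*
$$\limsup_{k\to\infty}\frac{K_k}{k\rho^k}\ge\frac{\delta}{C_0M}.$$

Thus the coefficient of $k\rho^k$ is determined up to an absolute constant, for all $R$ and all $M\ge3$. Part (b) follows from a non-asymptotic inequality, Theorem 3, that holds in every dimension. If either direction is uncompressed, or if $M=2$, the factor $k$ disappears (Section III). Each further level of aggregation costs another factor $k$.

**Theorem 2 (Aggregation trees).** *Fix $R>0$ and a tree with $\ell\ge2$ levels and $M>\ell$ workers, in which every aggregator has at least two children. Error-feedback at every node attains a kernel $O(k^{\ell-1}\rho^k)$. No kernel $o(k^{\ell-1}\rho^k)$ is attainable.*

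The idea of the lower bound is that the server must speak before it knows the low-order digits of the gradients. Its broadcasts then reveal something about how the sum is split among the workers. This information uses up the downlink without describing the sum. We measure the loss at each scale and show that the losses at different scales add.

These results concern the error bound. They do not change the $O(1/\sqrt{MT})$ rate of [2] (Remark 2).

### C. Paper roadmap

Section II defines protocols and proves the lemmas. Section III gives counter-examples to three stronger forms of the lower bound. Section IV proves the main inequality, Section V derives Theorem 1 and its corollaries, and Section VI proves Theorem 2.

### D. Related works

One line of research studies the limits of compressed optimization. Huang et al. [5] give nearly tight bounds for zero-respecting algorithms against a worst-case compressor, and their bounds coincide for one-side and two-side compression. Berg Thomsen et al. [6] analyze particular error-feedback methods tightly. Lin et al. [7] prove that $2^{-R}$ limits the contraction factor of quantized gradient methods, and match their converse in high dimension for one worker with an unlimited downlink. Alistarh and Korhonen [8] bound the total number of bits up to constant factors.

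The closest works are on lossy computation of sums. Cuff et al. [9] consider a relay, and Yang et al. [10] improve on the cut-set bound for trees. Both ask for one final estimate. On a fixed network, the loss over the cut-set bound then stays bounded as the distortion vanishes. For a single source, asking for a sequence of estimates also costs at most half a bit per coordinate [11].

We show that aggregation and successive estimation together cost $\frac12\log_2k-O(1)$ bits per coordinate for infinitely many $k$. We know of no earlier unbounded loss of this kind on a fixed network.

Several ingredients are borrowed. The intuition is that of computer arithmetic, where redundant digits are used to stop carries [12]. The Gaussian-noise calculus is due to Guo, Shamai and Verdú [13], and inequality (6) to Verdú and Guo [14]. We use the rectangle property of protocols [15]. Our compressor is a standard randomly rotated spherical code [16], [17].

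## II. Preliminaries

Information is measured in nats, and $h$ denotes differential entropy. For a bounded random vector $U\in\mathbb R^d$ and a finite-valued random variable $W$, put
$$\operatorname{var}(U|W)=\tfrac1d\mathbf E\|U-\mathbf E[U|W]\|^2,\qquad N(U|W)=\tfrac1{2\pi e}\,e^{2h(U|W)/d}.$$
Let $B_s$ be a standard Brownian motion in $\mathbb R^d$, independent of everything else. Write
$$U_s=U+B_s,\qquad\mu_{U|W}(s)=\tfrac1d\mathbf E\|U-\mathbf E[U|U_s,W]\|^2 .$$

We use the maximum-entropy bound and the entropy power inequality [18], in their conditional forms:
$$N(U|W)\le\operatorname{var}(U|W),\tag{3}$$
$$N(U+U'|W)\ge N(U|W)+N(U'|W)\quad\text{if $U,U'$ are independent given $W$.}\tag{4}$$
We also use the I-MMSE formula [13], written in terms of the noise variance:
$$I(U;U_s|W)=h(U_s|W)-\tfrac d2\ln(2\pi es)=\frac d2\int_s^\infty\frac{\mu_{U|W}(u)}{u^2}\,du .\tag{5}$$

### A. Protocols and assumptions

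A network is a rooted tree. Its $M$ leaves are the workers, its inner nodes are aggregators, and its root is the server. The number of levels $\ell$ is the number of nodes on a longest leaf-to-root path. Algorithm 1 runs on the star, where $\ell=2$. The samples $\xi_{t,i}$ are i.i.d.

In a *rate-$R$ protocol*, all nodes know the parameters and the learning rates, and they share a random seed independent of the samples. In each round the nodes speak in order from the leaves to the root. Each sends its parent one symbol from a fixed alphabet of size at most $2^{Rd}$, and the root's symbol is broadcast to all nodes.

A symbol may be any measurable function of the seed, the earlier broadcasts, and the samples or symbols that its sender has received so far. After round $t$, every worker computes the same point $x_{t+1}$ from the seed, its own samples and the broadcasts. We define $g_{t,i}$ and $\tilde x_t$ as before.

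The upper bounds assume $\|g_{t,i}\|\le G$. The lower bounds use the *cube instance*
$$\mathcal L(x,\xi)=f(x)+\langle\xi,x\rangle,\qquad\xi\text{ uniform on }[-\sigma/\sqrt d,\sigma/\sqrt d]^d,$$
where $f$ is any differentiable function. It satisfies Assumptions 1–3 of [2] whenever $f$ is smooth, bounded below and has bounded gradient. For $f=0$ we have $\|g_{t,i}\|\le\sigma$.

### B. Supporting lemmas

Lemmas 1–4 serve the lower bounds, and Lemma 5 serves the upper bounds.

**Lemma 1.** *The function $\mu_{U|W}$ is non-decreasing, satisfies $\mu_{U|W}(s)\le\min\{s,\operatorname{var}(U|W)\}$, and does not increase when $W$ is refined. If $X,Y$ are independent given $W$ and $Z=X+Y$, then for $s,\tau\ge0$,*
$$\mu_{Z|W}(s+\tau)\ge\mu_{X|W}(s)+\mu_{Y|W}(\tau).\tag{6}$$

*Proof.* More noise or less side information cannot improve the best estimate. The estimates $U_s$ and $\mathbf E[U|W]$ give the upper bound.

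For (6), observe $X$ and $Y$ separately, in independent Gaussian noises of variances $s$ and $\tau$. By conditional independence, the least error in estimating $Z$ is then the right-hand side. Keeping only the sum of the two observations gives the left-hand side. ∎

For $q\ge1$ define the scale
$$\kappa_q(U|W)=\sup_{s>0}\;s\left(\frac{\mu_{U|W}(s)}{s}\right)^q .$$

**Lemma 2.** $e^{-q}N(U|W)\le\kappa_q(U|W)\le\operatorname{var}(U|W)$.

*Proof.* The upper bound follows from Lemma 1. For the lower bound, take any $\kappa>\kappa_q(U|W)$. Then $\mu_{U|W}(u)/u\le(\kappa/u)^{1/q}$ for all $u$. Since $h(U_\kappa|W)\ge h(U|W)$, formula (5) gives
$$\ln\frac{N(U|W)}{\kappa}\le\frac2dI(U;U_\kappa|W)\le\int_\kappa^\infty\Big(\frac\kappa u\Big)^{1/q}\frac{du}u=q .\qquad∎$$

The next lemma shows that uncertainty about one summand remains visible at the scale of the whole sum. Put $b_q=1/(4\cdot36^q)$.

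**Lemma 3.** *Let $X,Y$ be independent given $W$, let $Z=X+Y$, and let $D>0$ satisfy $\kappa_q(Z|W)\le D$. Then*
$$\int_{2D}^\infty\frac{\mu_{Z|W}(s)-\mu_{X|W}(s)}{s^3}\,ds\ge b_q\,\frac{\kappa_{2q+1}(Y|W)}{D^2}.$$

*Proof.* We omit $W$. By (6), $\mu_X\le\mu_Z$ and $\mu_Y\le\mu_Z$. In particular, the integrand is non-negative.

Fix $\tau>0$ with $m:=\mu_Y(\tau)/\tau>0$, and put $S=(6/m)^qD$. Since $m\le1$, we have $S\ge2D$. Since $\tau m^q\le\kappa_q(Z)\le D$, we have $S\ge\tau$. For $s\ge S$, inequality (6) and the definition of $\kappa_q$ give
$$\mu_Z(s)-\mu_X(s)\ge m\tau-[\mu_X(s)-\mu_X(s-\tau)],\qquad\frac{\mu_X(s)}s\le\Big(\frac Ds\Big)^{1/q}\le\frac m6 .$$
Shift the variable in the term $\mu_X(s-\tau)$ and use $s^{-3}-(s+\tau)^{-3}\le3\tau s^{-4}$. This gives
$$\int_S^\infty\frac{\mu_X(s)-\mu_X(s-\tau)}{s^3}\,ds\le\int_S^\infty\mu_X(s)\Big(\frac1{s^3}-\frac1{(s+\tau)^3}\Big)ds\le\frac{m\tau}2\int_S^\infty\frac{ds}{s^3}.$$
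Hence the integral in the lemma is at least $m\tau/(4S^2)=b_q\tau m^{2q+1}/D^2$. Take the supremum over $\tau$. ∎

In the following lemma, $W_j$ represents what an aggregator has sent in $j$ rounds. The variable $V_j$ also includes what it has heard about $Y$.

**Lemma 4.** *Let $X$ and $\mathcal Y$ be independent. Let $Y$ be a function of $\mathcal Y$, let $X,Y\in\mathbb R^d$ be bounded with $N(X)=1$, and put $Z=X+Y$. Suppose that finite-valued variables $W_j,V_j$, $1\le j\le n$, satisfy:*

*(i) $W_j$ determines $W_{j-1}$, and $I(X,\mathcal Y;W_n)\le nRd\ln2$;*

*(ii) $V_j$ determines $W_j$, and $(\mathcal Y,W_j)$ determines $V_j$;*

*(iii) $X$ and $\mathcal Y$ are independent given $V_j$.*

*Let $D_1\ge\dots\ge D_n>0$ satisfy $\kappa_q(Z|W_j)\le D_j$, and put $D_0=\infty$. Then*
$$b_q\sum_{j=1}^n\kappa_{2q+1}(Y|V_j)\Big(\frac1{D_j}-\frac1{D_{j-1}}\Big)\le\ln\frac{\operatorname{var}(Z|W_n)}{\rho^n}.\tag{7}$$

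*Proof.* We show that $J=\frac2dI(\mathcal Y;Z,W_n)$ lies between the two sides of (7). First,
$$\begin{aligned}I(\mathcal Y;Z,W_n)&=I(\mathcal Y;W_n)+h(Z|W_n)-h(X|\mathcal Y,W_n)\\&=I(X,\mathcal Y;W_n)+h(Z|W_n)-h(X),\end{aligned}$$
where we used $h(X|\mathcal Y,W_n)=h(X)-I(X;W_n|\mathcal Y)$. By (i) and (3), $J$ is at most the right-hand side of (7).

Next, define
$$F_j(s)=\tfrac2dI(\mathcal Y;Z_s,W_j),\qquad\Gamma_j=\mu_{Z|V_j}-\mu_{X|V_j}\ge0 .$$
Data processing gives $0\le F_1(s)\le\dots\le F_n(s)\le J$. For $s\le s'$, the vector $Z_{s'}$ is $Z_s$ plus independent noise. Therefore
$$\begin{aligned}\tfrac d2[F_j(s)-F_j(s')]&=I(\mathcal Y;Z_s|Z_{s'},W_j)\\&=I(\mathcal Y,V_j;Z_s|Z_{s'},W_j)\\&\ge I(\mathcal Y;Z_s|Z_{s'},V_j)\\&=I(\mathcal Y;Z_s|V_j)-I(\mathcal Y;Z_{s'}|V_j),\end{aligned}$$
where the second and third lines are by (ii) and the chain rule. By (iii), $I(\mathcal Y;Z_s|V_j)=h(Z_s|V_j)-h(X_s|V_j)$. Applying (5) to both entropies, we obtain
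$$F_j(s)-F_j(s')\ge\int_s^{s'}\frac{\Gamma_j(u)}{u^2}\,du .\tag{8}$$

Fix $\lambda\ge1$. For $j\ge2$, use (8) with $s=\lambda D_j$ and $s'=\lambda D_{j-1}$, together with $F_j(s')\ge F_{j-1}(s')$. For $j=1$, use $F_1\ge0$ and let $s'\to\infty$. The sum telescopes to
$$J\ge F_n(\lambda D_n)\ge\sum_{j=1}^n\int_{\lambda D_j}^{\lambda D_{j-1}}\frac{\Gamma_j(u)}{u^2}\,du .$$

Now draw $\lambda$ with density $\lambda^{-2}$ on $[1,\infty)$. For $u\ge2D_j$,
$$\Pr(\lambda D_j\le u<\lambda D_{j-1})=\frac{\min\{u,D_{j-1}\}-D_j}u\ge\frac{D_j}u\Big(1-\frac{D_j}{D_{j-1}}\Big).$$
Averaging over $\lambda$ yields
$$J\ge\sum_{j=1}^nD_j^2\Big(\frac1{D_j}-\frac1{D_{j-1}}\Big)\int_{2D_j}^\infty\frac{\Gamma_j(u)}{u^3}\,du .$$
Since $\kappa_q(Z|V_j)\le\kappa_q(Z|W_j)\le D_j$, Lemma 3 applies to each integral and gives (7). ∎

For the upper bounds we write error-feedback in terms of buffers $y_u\in\mathbb R^d$, one at each node $u$ and initially zero. In round $t$, worker $i$ adds $\eta_tg_{t,i}/M$ to its buffer. Each node in turn then moves $\mathcal C(y_u)$ from its own buffer to its parent's. The root's message is subtracted from the iterate. Hence $x_t-\tilde x_t=\sum_uy_u$ after $t$ rounds. On the star, with a positively homogeneous compressor, this is Algorithm 1 with buffers $\eta_{t-1}e_{t,i}/M$ and $\eta_{t-1}\tilde e_t$.

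We compare this scheme with a *token process*. Put one token on each worker. In each round the nodes act from the leaves to the root. Each node, independently with probability $\delta$, passes all its tokens upward. Tokens passed by the root leave the network. Let $P_k$ be the expected square of the fraction of tokens remaining after $k$ rounds.

**Lemma 5.** *Error-feedback attains every kernel with $K_k>P_k$ for all $k$. In buffer form, the learning rates after $\eta_0>0$ may also be zero. The statement remains true if some nodes have unlimited links and pass their tokens with probability one.*

*Proof.* Fix $T$ and the learning rates. By continuity, there is $\delta'\in(0,\delta)$ whose token process has values $P'_k<K_k$ for all $k\le T$.

*The compressor.* For $0<\theta<\pi/2$, the unit sphere in $\mathbb R^d$ can be covered by $(\sin\theta)^{-d+o(d)}$ caps of angular radius $\theta$ [16]. Take $\cos^2\theta=\delta'$. For large $d$ there are at most $2^{R'd}$ caps, with a fixed $R'<R$.

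For each transmission, draw a fresh Haar orthogonal matrix $O$ from the seed. Given $p\ne0$, let $c$ be the cap center maximizing $\langle c,Op\rangle$. The number $\beta=\mathbf E\langle c,Op\rangle/\|p\|$ lies in $[\sqrt{\delta'},1]$ and does not depend on $p$. Invariance under orthogonal maps fixing $p$ gives $\mathbf E\,O^\top c=\beta p/\|p\|$.

Using a shared coin, let $\mathcal C_0(p)=\beta\|p\|O^\top c$ with probability $\delta'/\beta^2$, and let $\mathcal C_0(p)=0$ otherwise or if $p=0$. Then
$$\mathbf E\,\mathcal C_0(p)=\delta'p,\qquad\mathbf E\|\mathcal C_0(p)\|^2=\delta'\|p\|^2 .\tag{9}$$

The actual compressor $\mathcal C$ rounds the factor $\|p\|$ down to a grid, so finely that each message changes by at most $\varepsilon$ in buffer units. On the star we use one grid for the norms of $p_{t,i}$ and $\tilde p_t$, so the scheme is exactly Algorithm 1.

Since $\|\mathcal C(p)\|\le\|p\|$, all norms in the first $T$ rounds are bounded independently of $d$. For fixed $\varepsilon$, the number of grid points needed is therefore independent of $d$. Each message thus takes at most $2^{Rd}$ values when $d$ is large.

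*The error.* Call $Q(y)=\mathbf E\|\sum_u\chi_uy_u\|^2$ a *mask form* if the $\chi_u$ are $\{0,1\}$-valued random variables. Then $\sqrt Q$ is a seminorm, bounded by $\sum_u\|y_u\|$. If node $v$ sends a random vector $z$, independent of $\chi$, to its parent $v'$, the expected value of the form becomes
$$\mathbf E\Big\|\sum_u\chi_uy_u+(\chi_{v'}-\chi_v)z\Big\|^2,$$
where $\chi_{v'}=0$ if $v$ is the root.

This depends on $z$ only through $\mathbf Ez$ and $\mathbf E\|z\|^2$. By (9), sending $\mathcal C_0(y_v)$ gives the same value as sending $y_v$ with probability $\delta'$ and zero otherwise. The result is again a mask form in $y$, in which $\chi_v$ is replaced by $\chi_{v'}$ with probability $\delta'$. For an unlimited link it is replaced with probability one.

Fix $t\le T$. Start from $\|\sum_uy_u\|^2$ at the end of round $t-1$ and apply this rule backward in time. Each earlier moment receives a mask form $Q$. Its variable $\chi_u$ indicates that a token now at $u$ is still in the network at the end of round $t-1$.

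Follow $\Phi=(\mathbf E\,Q(y))^{1/2}$ along the actual run. It starts at zero, and a transmission by $\mathcal C_0$ leaves it unchanged. By Minkowski's inequality, each rounding adds at most $2\varepsilon$, and the gradients of round $t-k$ add at most
$$G\eta_{t-k}\Big(\mathbf E\Big[\Big(\frac1M\sum_{i=1}^M\chi_i\Big)^2\Big]\Big)^{1/2}=G\eta_{t-k}\sqrt{P'_k}.$$
If the tree has $\nu$ nodes, we conclude that
$$\big(\mathbf E\|x_t-\tilde x_t\|^2\big)^{1/2}\le G\sum_{k=1}^t\sqrt{P'_k}\,\eta_{t-k}+2\nu T\varepsilon .$$
Choosing $2\nu T\varepsilon\le G\eta_0\min_{k\le T}(\sqrt{K_k}-\sqrt{P'_k})$ gives (2). ∎

## III. When the Factor $k$ Can Be Removed

Sections III–V concern the star. The following claim shows that Theorem 1(b) cannot be proved by examining one direction or one round at a time.

**Claim 1.** *Theorem 1(b) fails if either direction is unlimited, or if $M=2$. Moreover, for integer $R$, one round of gradients of the cube instance can be averaged with squared error $O(\rho^n)$ at any single prescribed age $n$.*

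**Counter-example 1 (One-side compression).** If the downlink is unlimited, or all uplinks are, then $K_k=2\rho^k$ is attainable.

*Justification.* A token waits at only one node, so it remains after $k$ rounds with probability $\rho^k$. Hence $P_k\le\rho^k$, and Lemma 5 applies. ∎

**Counter-example 2 (Two workers).** If $M=2$, then $K_k=2\rho^k$ is attainable at rate $R$ in both directions.

*Justification.* The server broadcasts the sum of the two symbols modulo the alphabet size, as in network coding. Each worker subtracts its own symbol and learns the other. This simulates an unlimited downlink. ∎

**Counter-example 3 (One prescribed round).** Let $R$ be an integer, $m=\lceil(\log_2M)/R\rceil$ and $n>m$. Take the cube instance with $f=0$ and learning rates $1,0,0,\dots$. Some protocol has $\|x_n-\tilde x_n\|^2\le\sigma^2\rho^{n-m}$.

*Justification.* Each worker splits the range of each coordinate into $2^{R(n-m)}$ equal cells. It uploads the cell index in base $2^R$, least significant digit first. The server adds with carry and broadcasts the digits of the sum, of which there are at most $n$. Using cell midpoints, each coordinate of the average is recovered within $2^{-R(n-m)}\sigma/\sqrt d$. ∎

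## IV. A Lower Bound on the Error of Every Protocol

Counter-example 3 is accurate in round $n$ at the expense of the earlier rounds. The next theorem quantifies this trade-off.

**Theorem 3.** *Let $M\ge3$ and $d\ge1$. Run any rate-$R$ protocol on the cube instance, with any $f$ and any non-negative learning rates. Fix a round $r$ with $\eta_r>0$ and put*
$$a_k=\frac{\mathbf E\|x_{r+k}-\tilde x_{r+k}\|^2}{\sigma^2\eta_r^2\,\rho^k}.$$
*Then, for every $n\ge1$ within the horizon,*
$$\sum_{k=1}^n\frac1{a_k}\le\frac{C_0M}{\delta}\,\ln(5M^2a_n).\tag{10}$$
*Any positive sequence satisfying (10) for all $n$ has $\limsup_ka_k/k\ge\delta/(C_0M)$.*

**Remark 1 (Sanity check).** At the values $a_k=2+\delta k/M$ of Theorem 1(a), the left-hand side is asymptotic to $(M/\delta)\ln n$. So (10) is tight up to $C_0$. In Counter-example 3, with $x_k=x_0$ for $k<n$, both sides are bounded in $n$.

The inequality also controls most ages. If $a_n=O(n^p)$, the set of $k$ with $a_k\le\epsilon\delta k/M$ has upper logarithmic density at most $C_0p\epsilon$.

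*Proof of Theorem 3.* Condition on the seed and on all samples except $\xi_{r,1},\dots,\xi_{r,M-1}$. The protocol becomes a deterministic function of the independent vectors
$$X_i=\frac{\sqrt{2\pi ed}}{2\sigma}\,\xi_{r,i},\qquad1\le i\le M-1 .$$
Each is uniform on a cube of side $\sqrt{2\pi e}$, so $N(X_i)=1$. Put
$$X=X_1,\qquad\mathcal Y=(X_2,\dots,X_{M-1}),\qquad Y=\sum_{i=2}^{M-1}X_i,\qquad Z=X+Y .$$
Let $W_j$ list the broadcasts in rounds $r,\dots,r+j-1$. Let $V_j$ consist of $W_j$ and the uploads of workers $2,\dots,M-1$ in those rounds. Conditions (i) and (ii) of Lemma 4 follow from the definition of a protocol.

For (iii), fix a value $v$ of $V_j$. By induction on the rounds, $V_j=v$ holds exactly when both of the following hold.

- Each worker $i\in\{2,\dots,M-1\}$, when fed the broadcasts in $v$, produces its uploads in $v$. This is a condition on $X_i$ alone.
- The server produces the broadcasts in $v$ when fed the uploads in $v$ and the responses of workers $1$ and $M$ to those broadcasts. This is a condition on $X_1$ alone.

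The event is thus a product set, and $X_1,\dots,X_{M-1}$ are independent given $V_j$.

Next, let $2\le i\le M-1$. Given the other vectors $X_{-i}$, the $j$ uploads of worker $i$ determine $V_j$. Since $X_i$ is independent of $X_{-i}$,
$$I(X_i;V_j)\le I(X_i;V_j|X_{-i})\le jRd\ln2 .$$
Hence $N(X_i|V_j)\ge\rho^j$. By (4) and Lemma 2,
$$\kappa_3(Y|V_j)\ge e^{-3}(M-2)\rho^j .$$

Apply Lemma 4 with $q=1$ and $D_j=\operatorname{var}(Z|W_j)$. These numbers are positive and non-increasing, and they dominate $\kappa_1(Z|W_j)$ by Lemma 2. Summation by parts gives
$$\sum_{j=1}^n\rho^j\Big(\frac1{D_j}-\frac1{D_{j-1}}\Big)=\delta\sum_{j<n}\frac{\rho^j}{D_j}+\frac{\rho^n}{D_n}\ge\delta\sum_{j=1}^n\frac{\rho^j}{D_j}.$$
Since $b_1=1/144$, we obtain
$$\sum_{j=1}^n\frac{\rho^j}{D_j}\le\frac{144e^3}{(M-2)\delta}\,\ln\frac{D_n}{\rho^n}.\tag{11}$$

Worker $M$ computes every iterate, and its samples are fixed. So $x_0,\dots,x_{r+j}$ are functions of $W_j$, and
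$$x_{r+j}-\tilde x_{r+j}=\frac{2\sigma\eta_r}{M\sqrt{2\pi ed}}\,Z+(\text{a function of }W_j).$$
The conditional mean square of this vector is at least $2\sigma^2\eta_r^2D_j/(\pi eM^2)$. Removing the conditioning and using $\pi e/2<5$ gives
$$\mathbf ED_j\le5M^2a_j\rho^j .\tag{12}$$
By Jensen's inequality, (11) remains true with $\mathbf ED_j$ in place of $D_j$. Substituting (12) and using $M/(M-2)\le3$ proves (10).

Finally, suppose that $a_k\le ck$ for all large $k$, with $0<c<\delta/(C_0M)$. The left-hand side of (10) is at least $c^{-1}\ln n-O(1)$. The right-hand side is at most $(C_0M/\delta)\ln n+O(1)$, which is a contradiction. ∎

## V. The Optimal Kernel for dist-EF-SGD

*Proof of Theorem 1.* (a) In the token process, the server passes nothing in $k$ rounds with probability $\rho^k$. For $1\le j\le k$, its last pass occurs in the $j$th round with probability $\delta\rho^{k-j}$. In that case each token remains independently with probability $\rho^j$. Therefore
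$$P_k\le\rho^k+\sum_{j=1}^k\delta\rho^{k-j}\Big(\rho^{2j}+\frac{\rho^j}M\Big)\le\Big(1+\rho+\frac{\delta k}M\Big)\rho^k<K_k ,$$
and Lemma 5 applies.

(b) Fix $n$. Take $T=n$, $\eta_t=\gamma^t$ with $0<\gamma<1$, and the cube instance with $f=0$ and $\sigma=G$. For $r=0$, the guarantee (2) gives
$$a_k\le\rho^{-k}\Big(\sum_{j=1}^k\sqrt{K_j}\,\gamma^{k-j}\Big)^2 .$$
Inequality (10) does not involve $d$, and it stays true when the $a_k$ are increased. Insert these upper bounds and let $\gamma\to0$. It follows that the numbers $K_k/\rho^k$ are positive and satisfy (10) for every $n$. The last statement of Theorem 3 finishes the proof. ∎

For rapidly decreasing learning rates, the regime that motivated [2], we obtain bounds of matching order on the error itself.

**Corollary 1 (Geometrically decreasing learning rates).** *Let $M\ge3$ and $\eta_t=\gamma^t$ with $0<\gamma<2^{-R}$. On the cube instance with $f=0$ and $\sigma=G$, every rate-$R$ protocol that runs indefinitely, in any dimension, satisfies*
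$$\limsup_{t\to\infty}\frac{\mathbf E\|x_t-\tilde x_t\|^2}{t\rho^t}\ge\frac{\delta G^2}{C_0M}.$$
*For each $T$ and all sufficiently large $d$, Algorithm 1 with a rate-$R$ compressor satisfies, whenever $\|g_{t,i}\|\le G$,*
$$\mathbf E\|x_t-\tilde x_t\|^2\le\frac{G^2(2+\delta t/M)\rho^t}{(1-2^R\gamma)^2},\qquad t\le T .$$

*Proof.* The first statement is Theorem 3 with $r=0$. For the second, insert Theorem 1(a) into (2) and sum the geometric series. ∎

The same loss appears in optimization when the workers hold different data, even at condition number one.

**Corollary 2 (Quadratic losses).** *Let $M\ge3$. Give worker $i$ the loss $f_i(x)=\frac12\|x-z_i\|^2$, with the $z_i$ independent and uniform on $[-G/\sqrt d,G/\sqrt d]^d$, and let $\bar f=\frac1M\sum_if_i$. Every rate-$R$ protocol that runs indefinitely satisfies*
$$\limsup_{t\to\infty}\frac{\mathbf E\|\nabla\bar f(x_t)\|^2}{t\rho^t}\ge\frac{\delta G^2}{C_0M}.$$
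*For each $T$ and all sufficiently large $d$, some rate-$R$ protocol has $\mathbf E\|\nabla\bar f(x_t)\|^2\le G^2(2+\delta t/M)\rho^t$ for all $t\le T$.*

*Proof.* Use the cube instance with $f=0$, $\sigma=G$, $x_0=0$, $\xi_{0,i}=-z_i$ and learning rates $1,0,0,\dots$. Then $\nabla\bar f(x_t)=x_t-\tilde x_t$ for $t\ge1$. Apply Theorem 3, and Lemma 5 with the bound on $P_k$ above. ∎

**Remark 2 (The convergence theorem).** Theorem 1 of [2] depends on the kernel only through $\sum_t\eta_t\sum_kK_k\eta_{t-k}^2$. For non-increasing learning rates we have $\eta_t\le\eta_{t-k+1}$, so this sum is at most $(\sum_kK_k)\sum_t\eta_t\eta_{t-1}^2$. The tail of the kernel therefore does not affect the $O(1/\sqrt{MT})$ rate.

For the kernel of Theorem A, $\sum_kK_k\le8(1-\delta)\delta^{-2}(1+16\delta^{-2})$. Substituting this recovers the original convergence theorem of [1], with its constants, for all non-increasing learning rates. For such sequences it is only the error bound that needed a new statement.

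## VI. Extending the Bounds to Aggregation Trees

*Proof of Theorem 2.* A token needs at most $\ell$ successful passes to leave, and each failed pass delays it by one round. It remains after $k$ rounds only if its $k$th failure precedes its $\ell$th success. Hence
$$P_k\le\rho^k\sum_{i=0}^{\ell-1}\binom{k+i-1}i\delta^i=O(k^{\ell-1}\rho^k),$$
and Lemma 5 gives the upper bound.

For the lower bound we apply Lemma 4 at each level. Below, $C$ denotes constants depending only on $R$ and the tree.

Take a leaf-to-root path $u_1,\dots,u_\ell$ and put $w_1=u_1$. For $i\ge2$, choose a worker $w_i$ in the subtree of $u_i$ but outside that of $u_{i-1}$. Use the cube instance with $\eta_0>0$, and condition on the seed and all samples except $\xi_{0,w_1},\dots,\xi_{0,w_\ell}$. Rescale these to $X_1,\dots,X_\ell$ as in Section IV. Put $Z^i=X_1+\dots+X_i$, and let $W^i_j$ list the symbols sent by $u_i,\dots,u_\ell$ in the first $j$ rounds. We need three facts.

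- For $i\ge2$, the list $W^{i-1}_j$ contains $W^i_j$, and it is determined by $W^i_j$ and $X_1,\dots,X_{i-1}$.
- Given $W^i_j$, the blocks $(X_1,\dots,X_i),X_{i+1},\dots,X_\ell$ are independent. Indeed, fix the list. That $u_i$ sends its listed symbols in response to the listed broadcasts is a condition on the first block. For $m>i$, that $u_m$ does so in response to these broadcasts and the listed symbols of $u_{m-1}$ is a condition on $X_m$.
- We have $I(X_1,\dots,X_i;W^i_j)\le jRd\ln2$. Indeed, given the independent vectors $X_{i+1},\dots,X_\ell$, the $j$ symbols of $u_i$ determine $W^i_j$.

Put $E_j=\operatorname{var}(Z^\ell|W^\ell_j)$ and $\Lambda=\ln(E_n/\rho^n)$. The first two facts give
$$\operatorname{var}(Z^i|W^i_n)\le\operatorname{var}(Z^\ell|W^i_n)\le E_n .$$
Set $q_\ell=1$, $q_{i-1}=2q_i+1$ and $\kappa^i_j=\kappa_{q_i}(Z^i|W^i_j)$. Since $h(Z^i)\ge h(X_1)$, the third fact and Lemma 2 give $\kappa^i_j\ge e^{-q_i}\rho^j$. Lemma 2 also gives $\kappa^\ell_j\le E_j$.

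Choose $\rho<\theta_\ell<\dots<\theta_1<1$ and define
$$D^i_j=\sum_{m=j}^n\theta_i^{\,j-m}\kappa^i_m .$$
Then $D^i_j\ge\kappa^i_j$ and $D^i_j\le\theta_iD^i_{j-1}$. For $i\ge2$, apply Lemma 4 with
$$X=X_i,\quad\mathcal Y=(X_1,\dots,X_{i-1}),\quad Y=Z^{i-1},\quad W_j=W^i_j,\quad V_j=W^{i-1}_j,\quad q=q_i .$$
Because $1/D^i_j-1/D^i_{j-1}\ge(1-\theta_i)/D^i_j$, it gives $\sum_m\kappa^{i-1}_m/D^i_m\le C\Lambda$. Using $D^i_m\le\theta_i^{m-j}D^i_j$ for $m\ge j$, we get
$$\sum_{j=1}^n\frac{D^{i-1}_j}{D^i_j}\le\sum_{m=1}^n\frac{\kappa^{i-1}_m}{D^i_m}\sum_{j=1}^m\Big(\frac{\theta_i}{\theta_{i-1}}\Big)^{m-j}\le C\Lambda .$$
Sum over $i=2,\dots,\ell$ and apply the arithmetic-geometric mean inequality for each $j$. The product telescopes, so
$$\sum_{j=1}^n\big(D^1_j/D^\ell_j\big)^{1/(\ell-1)}\le C\Lambda .$$
Here $D^1_j\ge e^{-q_1}\rho^j$ and $D^\ell_j\le\sum_{m=j}^n\theta_\ell^{j-m}E_m$.

Since $M>\ell$, some worker has only fixed samples, so the iterates are functions of the broadcasts. As in (12), $\mathbf EE_j\le5M^2a_j\rho^j$, with $a_j$ defined as in Theorem 3 for $r=0$. Jensen's inequality now yields
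$$\sum_{j=1}^n\Big(\sum_{m=j}^n(\rho/\theta_\ell)^{m-j}a_m\Big)^{-1/(\ell-1)}\le C\ln(5M^2a_n).\tag{13}$$

The limit argument for Theorem 1(b) shows that (13) holds with $a_m=K_m/\rho^m$ for every attainable kernel. Suppose that $a_m=o(m^{\ell-1})$. Then the inner sum, even when extended to infinity, is $o(j^{\ell-1})$. The left-hand side of (13) therefore grows faster than any multiple of $\ln n$, while the right-hand side is $O(\ln n)$. This contradiction proves the theorem. ∎

## VII. Conclusion

With at least three workers and the same fixed rate in both directions, the factor $k$ in the error bound of [2] cannot be removed at the optimal geometric base. In the form (2) and in high dimension, dist-EF-SGD attains the best coefficient of this factor up to an absolute constant. On the trees of Theorem 2, each additional level costs one more factor $k$.

We have not optimized $C_0$, and the code in the upper bound is not computationally efficient. For a fixed dimension and an unbounded horizon the lower bounds still hold, but we have not proved a matching upper bound.
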